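# Homomorphic Masks Need Lattices: Scalable Post-Quantum Secure Aggregation over Abelian Groups Is Equivalent to LWE

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many secure aggregation protocols for federated learning let the server add the masked uploads and remove all masks with one short key. The usual post-quantum masks come from lattices, and their errors grow with the number of clients. We ask whether a better design could avoid the errors or the lattices.**

We study schemes in which the server adds uploads in a finite abelian group and decodes with an $L$-bit key. The key includes everything the decoder is told about which clients dropped out. Call such schemes *scalable* if the key has a few bits fewer than the vector has coordinates, and uploads keep a fixed polynomial size while the number of dropouts and the plaintext modulus grow as arbitrary polynomials. We prove that scalable schemes secure against quantum adversaries exist **if and only if** Learning with Errors (LWE) is quantum-hard for all polynomial moduli. The necessity proof assumes nothing about the form of the encoder, the decoder or the noise. Its main tool uses a decisional shortest vector solver to distinguish noisy words of an *arbitrary* low-rate group code from random words.

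For additive masks on long enough vectors, with $D$ dropouts, plaintext modulus at least $D$ and scaling factor $\Delta$, we also prove unconditionally that $\Delta^2L=\Omega(D)$. As consequences of our reductions, post-quantum almost key-homomorphic PRFs with negligible relative error imply LWE, and so does scalable post-quantum encryption that is additively homomorphic under an abelian group operation.

***Index Terms*—Secure aggregation, Key-homomorphic masking, Learning with errors, Minimal assumptions**

## I. Introduction

Secure aggregation reveals the sum of the clients' model updates and hides the individual updates. The protocols of Bonawitz et al. [2] and Bell et al. [3] use pairwise masks that cancel in the sum. These masks need only a pseudorandom generator, but every dropout leaves further masks for the server to regenerate.

ClusterGuard, by Zhao et al. [1], belongs to a line of work that uses one mask per client. Client $u$ uploads

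$$\mathbf y_u=\Delta\,\mathbf x_u+F_{\mathbf s_u}(\mathbf c)\bmod R, \tag{1}$$

where $F$ is an almost key-homomorphic pseudorandom function (PRF) and $\mathbf c$ is public. The server obtains the sum $\mathbf s$ of the surviving clients' keys, subtracts $F_{\mathbf s}(\mathbf c)$ and rounds. It expands one short key however many clients drop out.

Zhao et al. point out the costs of this approach. Diffie–Hellman masks [4] leave the server with discrete logarithms to compute. Lattice masks [5], [6] are only approximately homomorphic. ClusterGuard absorbs the error by taking $\Delta$ larger than the number of clients, which costs precision. Two questions follow. *Must the error grow with the number of clients? Could a different post-quantum assumption give the same efficiency?*

The second question concerns more than federated learning. Homomorphic primitives are known to imply public-key encryption and collision resistance [17], [20], [21], and exactly homomorphic schemes over abelian groups fall to quantum attacks [17], [18]. Those attacks do not cover schemes that support a bounded number of additions. We know of no earlier result that derives a concrete hardness assumption from all such schemes.

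We answer both questions for servers that aggregate by an abelian group operation. Table I gives a summary. Our contributions are the following.

- **Equivalence with LWE.** Scalable post-quantum aggregation over abelian groups exists exactly when LWE is quantum-hard for all polynomial moduli (Theorems 3 and 4). An efficient algorithm for LWE at any one polynomial modulus would therefore break every scalable family, including families built from codes or isogenies.
- **A threshold for additive masks.** For long vectors and a large plaintext modulus, a key of $D-2$ bits for $D$ dropouts already implies worst-case lattice hardness (Theorem 2). With $2D\lambda$ bits, where $\lambda$ is the security parameter, a pseudorandom generator suffices.
- **An unconditional error bound.** For long vectors and a plaintext modulus of at least $D$, every additive mask needs $\Delta=\Omega(\sqrt{D/L})$ (Theorem 1). No assumption gives masks that are both exact and succinct.

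**TABLE I. Aggregation with $D$ dropouts and an $L$-bit unmasking key**

| Uploads | Regime | Status |
|---|---|---|
| Additive | $L=2D\lambda$, $\Delta=1$ | Hiding from any pseudorandom generator (folklore) |
| Additive | $L=\tilde O(\lambda)$, $\Delta=\tilde O(\sqrt n)$ | Secure under LWE (known in substance) |
| Additive | $\Delta^2L=o(D)$, $P\ge D$ | **Impossible** (Theorem 1) |
| Additive | $L\le D-2$, $P\ge\mathrm{poly}(L)$ | **Implies that GapSVP is hard** (Theorem 2) |
| Any abelian group | $D,P\ge\mathrm{poly}(V)$, quantum adversaries | **Implies that GapSVP is hard** (Theorem 3) |

\* There are $n$ clients, $P$ is the plaintext modulus, and $V$ is the bit length of an upload plus an input. The theorems specify how long the vectors must be.

## II. Models and Preliminaries

Logarithms are to base 2. Let $\mathbb T=\mathbb R/\mathbb Z$, $\mathbb T_P=P^{-1}\mathbb Z/\mathbb Z$ and $\mathsf e(\theta)=\exp(2\pi i\theta)$. For $\theta\in\mathbb T$, $\|\theta\|$ is the distance to the nearest integer, and $\operatorname{dist}$ is the resulting Euclidean distance on $\mathbb T^N$. Norms of vectors over $\mathbb Z_R$ refer to centered residues.

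All parameters are functions of $\lambda$, all counts and bit lengths are polynomially bounded, and inequalities are meant for sufficiently large $\lambda$. Adversaries are polynomial-size circuits, classical or quantum as stated.

### A. Aggregation over a Group

**Definition 1.** A *group aggregation scheme* for $n$ clients with inputs in $\mathbb Z_P^m$, $P\ge2$, consists of three efficient algorithms.

- $\mathsf{Setup}(1^\lambda)\to(pp,\mathsf{sk}_1,\dots,\mathsf{sk}_n)$. The keys may be arbitrarily correlated. The public string $pp$ describes a finite abelian group $\mathcal G$ with efficient addition and unique $U$-bit encodings.
- $\mathsf{Enc}(pp,\mathsf{sk}_u,\mathbf x_u)\to y_u\in\mathcal G$. Its coins are part of $\mathsf{sk}_u$.
- $\mathsf{Dec}(pp,K,y)\to\mathbb Z_P^m$ is deterministic. Here $K\in\{0,1\}^L$ is the *unmasking key*.

The scheme *tolerates $D<n$ dropouts* if the following holds for all inputs and every $S\subseteq[n]$ with $|S|\ge n-D$. With probability at least $9/10$, some $K$ satisfies

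$$\mathsf{Dec}\Big(pp,K,\sum_{u\in S}y_u\Big)=\sum_{u\in S}\mathbf x_u. \tag{2}$$

We pad $K$ so that $L\ge\lambda$, and we put $V=U+m\lceil\log P\rceil$.

The string $pp$ may be long, but it does not depend on $S$. Whatever the decoder needs to know about $S$ counts towards $L$. Section VI-A removes this convention when clients draw their own keys, as they do in (1).

### B. Additive Masks

A scheme is *additive* if $\mathcal G=\mathbb Z_R^m$ with $R=\Delta P$, and

$$\mathbf y_u=\Delta\mathbf x_u+\mathbf M_u,$$

where the mask $\mathbf M_u$ is a function of $(pp,\mathsf{sk}_u)$. The decoder subtracts a vector $\mathsf{Expand}(pp,K)$, divides by $\Delta$ and rounds, with ties rounded upward. Thus (2) says that every entry of $\sum_{u\in S}\mathbf M_u-\mathsf{Expand}(pp,K)$ lies in $[-\Delta/2,\Delta/2)$.

No algebraic relation between $K$ and the client keys is assumed. Exact masks have $\Delta=1$. Adding the integer inputs of $n$ clients without overflow requires $P>n$.

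### C. Lattices and LWE

Let $\lambda_1(\Lambda)$ be the length of a shortest nonzero vector of a lattice $\Lambda$. For $\gamma\ge1$, a *$\mathrm{GapSVP}_\gamma$ solver* receives a basis and a number $r$. It accepts if $\lambda_1\le r$ and rejects if $\lambda_1>\gamma r$, with error at most $1/16$. On other inputs its acceptance probability is an arbitrary function of the input. A $\mathrm{GapCVP}_\gamma$ solver does the same for the distance from a given target to the lattice.

The problem $\mathrm{LWE}_{\ell,q,\alpha}$ is to distinguish polynomially many samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle/q+\nu)\in\mathbb Z_q^\ell\times\mathbb T$ from uniform ones. The secret $\mathbf s$ and each $\mathbf a$ are uniform, and $\nu$ is a centered Gaussian of standard deviation $\alpha/\sqrt{2\pi}$. As usual, reals are handled with sufficient finite precision.

The **polynomial LWE assumption** says that this problem is hard for quantum adversaries for every polynomially bounded $q(\ell)$ and every $\alpha(\ell)\in(2\sqrt\ell/q,1)$.

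**Fact 1** (Regev [13]; decision form in [14]). *Let $\alpha\in(2\sqrt\ell/q,1)$. A distinguisher for $\mathrm{LWE}_{\ell,q,\alpha}$ with inverse-polynomial advantage gives, with polynomial overhead, a quantum $\mathrm{GapSVP}_\gamma$ solver in dimension $\ell$ with $\gamma=\tilde O(\ell/\alpha)$.*

**Fact 2** ([15], [16]). *Given elements $y_1,\dots,y_N$ of a group as in Definition 1, a basis of $\{\mathbf z\in\mathbb Z^N:\sum_uz_uy_u=0\}$ can be found in quantum polynomial time with negligible error. Classical polynomial time suffices if the group is an explicit product of groups $\mathbb Z_R$.*

## III. Related Work

### A. Aggregation with a single mask

Almost key-homomorphic PRFs were built from lattices by Boneh et al. [11] and improved by Banerjee and Peikert [12]. SASH [5], LERNA [6] and ClusterGuard [1] use masks based on Learning with Rounding. Stevens et al. [7], ACORN [8] and Willow [9] use LWE or its ring variant. Bitzer et al. [10] propose a code-based alternative.

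These works show that particular assumptions are sufficient. The sufficiency direction of our equivalence follows [7]–[9], and we do not claim it as new.

### B. Consequences of homomorphism

The closest earlier work is by Alamati, Montgomery and Patranakis [17]. They derive public-key encryption from key-homomorphic weak PRFs and give a quantum attack on exact ones over abelian groups. Armknecht et al. [18] give a quantum attack on exactly homomorphic encryption over abelian groups; see also [19].

Homomorphic encryption also implies collision-resistant hashing [20] and public-key encryption [21], and under suitable conditions it can be broken in statistical zero knowledge [22]. We share with these works the idea of examining random subset sums of ciphertexts. Their conclusions are not known to imply that any lattice problem is hard.

### C. Lattice reductions

Gama et al. [23] extend LWE to uniformly random elements of abelian groups. Regev [13] handles closest vector instances under a promise on the minimum distance. Our uploads need not look uniform, and our lattices may have exponentially many short vectors.

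We handle this by combining Kannan's embedding [24] with Khot's random sparsification [25], developed further in [26], [27], and with a hybrid argument over many targets. Theorem 1 adds level sets of a Fourier transform, an idea due to Halász [28].

## IV. Our Reductions

### A. Threat Model

We use a weak security notion for necessity and a strong one for sufficiency.

1) *Hiding.* For any two choices of the inputs of clients $1,\dots,D$, the distributions of $(pp,y_1,\dots,y_D)$ are indistinguishable. The adversary corrupts nobody and never sees $K$.

2) *Secure.* An efficient algorithm computes $K$ from $pp$, the client keys and $S$, and (2) fails with negligible probability. The adversary sees $pp$, $K$, the keys of a fixed set of corrupt clients, and all $n$ uploads, including late ones. This view is indistinguishable for any two input tuples that agree on the corrupt clients and have the same sum over $S$.

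We treat the delivery of $K$ as ideal; ClusterGuard implements it by secret sharing. A secure scheme is hiding: take $S=[n]$ and let the input of client $n$ equalize the sums. To *break* a scheme is to violate hiding with constant advantage.

### B. Overview

There are $2^D$ dropout patterns and only $2^L$ keys, so many patterns share a key. For additive masks, two such patterns give a short relation among the masks, which a GapSVP solver detects.

A general group has no notion of a small error. Fourier analysis supplies one. We show that every scheme has a hidden *linear decryption*: some plaintext coordinate is, up to a small error, a linear function of the upload and the other coordinates. This coordinate, listed over a block of clients, is therefore close to a code that the adversary can compute.

Testing closeness is a closest vector problem, and we know of no general reduction from GapCVP to GapSVP for polynomial factors. If we embed the target in a lattice, its short vector may be hidden among $2^V$ short codewords.

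We therefore embed more than $V$ targets, all but one of our own making. If all are close to the code, they generate far more than $2^V$ short vectors. If all are random, they generate no new short vectors. A random sublattice separates these cases, and a hybrid argument inserts the one unknown target.

### C. The Embedding Lattice

For a finite subgroup $\mathcal C\subset\mathbb T^N$, rational targets $\mathbf t_1,\dots,\mathbf t_k\in\mathbb T^N$ and an integer $H\ge2$, define

$$\Lambda_H(\mathcal C;\mathbf t)=\Big\{(\mathbf v,\mathbf z/H):\ \mathbf v\in\mathbb R^N,\ \mathbf z\in\mathbb Z^k,\ \Big(\mathbf v-\sum_iz_i\mathbf t_i\Big)\bmod1\in\mathcal C\Big\}. \tag{3}$$

This lattice has rank $N+k$ and depends on each target only modulo $\mathcal C$. Its Hermite normal form is a canonical basis, computable in polynomial time from generators of $\mathcal C$ and the targets [16].

### D. Proximity Test

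Given $V$ and an integer $2\le H\le P$, set

$$k=V+5,\qquad N=2\big(V+k\lceil\log H\rceil+4\big),\qquad r=\frac{k\sqrt{N+1}}{H},\qquad \gamma=\frac1{5r}. \tag{4}$$

Fix a prime $p$ with $2^{V+4}<p<2^{V+5}$.

> **Algorithm 1: Test**
>
> **Input:** Generators of a subgroup $\mathcal C\subset\mathbb T^N$ of order at most $2^V$, and $\boldsymbol\tau\in\mathbb T_P^N$.
>
> **Step 1: Noise.** Let $Q$ be $PH$ times the exponent of $\mathcal C$. Draw $\boldsymbol\nu_1,\dots,\boldsymbol\nu_k$ independently and uniformly from $(Q^{-1}\mathbb Z\cap[0,1/H))^N$.
>
> **Step 2: Targets.** Draw $h\in[k]$ and $\boldsymbol\rho_1,\dots,\boldsymbol\rho_k\in\mathbb T_P^N$ uniformly. Set $\mathbf t_i=\boldsymbol\rho_i+\boldsymbol\nu_i$ for $i<h$, $\mathbf t_h=\boldsymbol\tau+\boldsymbol\nu_h$, and $\mathbf t_i=\boldsymbol\nu_i$ for $i>h$.
>
> **Step 3: Sparsification.** Compute the canonical basis of $\Lambda=\Lambda_H(\mathcal C;\mathbf t)$. Using only this basis, draw a uniform homomorphism $\Lambda\to\mathbb Z_p$ and compute its kernel $\Lambda'$.
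>
> **Output:** 1 if the $\mathrm{GapSVP}_\gamma$ solver accepts $(\Lambda',r)$, and 0 otherwise.

### E. Putting It All Together

The adversary receives $pp$ and pairs $(y_u,\mathbf x_u)$ for $u\le D$, with uniform $\mathbf x_u$. In the *real* experiment, $y_u$ encodes $\mathbf x_u$. In the *ideal* experiment, it encodes an independent uniform input. By averaging, a distinguisher for these experiments violates hiding.

Form $B=\lfloor D/N\rfloor$ disjoint blocks of $N$ clients. For a block $I$ and a coordinate $j\in[m]$, define

$$\mathcal C_{I,j}=\Big\{\Big(\chi(y_u)+\sum_{i\ne j}\frac{w_ix_{u,i}}P\Big)_{u\in I}:\ \chi\in\operatorname{Hom}(\mathcal G,\mathbb T),\ w_i\in\mathbb Z_P\Big\},\qquad \boldsymbol\tau_{I,j}=\Big(\frac{x_{u,j}}P\Big)_{u\in I}. \tag{5}$$

The group $\mathcal C_{I,j}$ has order at most $2^V$. The vectors $(\chi(y_u))_{u\in I}$ form the dual of the lattice in Fact 2, reduced modulo 1. Hence generators of $\mathcal C_{I,j}$ can be computed.

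With fresh coins for every call, the adversary computes

$$Z_j=\frac1B\sum_I\big(\mathsf{Test}(\mathcal C_{I,j},\mathbf 0)-\mathsf{Test}(\mathcal C_{I,j},\boldsymbol\tau_{I,j})\big). \tag{6}$$

It answers "real" if $Z_j<1/(2k)$ for some $j$.

## V. Security Analysis

Theorems 1–3 concern schemes that tolerate $D$ dropouts. The proofs for this section are in Appendix A.

### A. Additive Masks

**Theorem 1** (Errors are unavoidable). *Let an additive scheme be hiding against classical adversaries.*

*(a) If $\Delta=1$ and $m\ge2L+4$, then $L\ge D-1$.*

*(b) If $P\ge D$ and $m\ge200L$, then $\Delta^2L\ge c_0D$, where $c_0>0$ is an absolute constant.*

**Remark.** The attack uses only integer linear algebra. By (b), each uploaded coordinate must spend $\frac12\log(D/L)-O(1)$ bits on the error.

**Theorem 2** (Short keys imply lattice hardness). *Consider an additive scheme with $L\le D-2$. Let $2\le H\le P$ be an integer, and put $k=L+2$ and $N=4k\lceil\log H\rceil$. If $m\ge N$, a classical polynomial-time algorithm breaks the scheme with one call to a $\mathrm{GapSVP}_\gamma$ solver in dimension $N+k$, where*

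$$\gamma=\frac{H}{5\sqrt{N+k}}.$$

### B. Arbitrary Abelian Groups

**Theorem 3** (Group aggregation implies lattice hardness). *Consider a group aggregation scheme with $m\ge L+3$.*

*(a) Let $2\le H\le P$ be an integer, take $k,N,\gamma$ from (4), and suppose that $D\ge16k^2H^2N^2V$. Then a quantum polynomial-time algorithm breaks the scheme using a $\mathrm{GapSVP}_\gamma$ solver in dimension $N+k$.*

*(b) For every $P\ge2$, a quantum polynomial-time algorithm breaks the scheme using a $\mathrm{GapCVP}_{\gamma'}$ solver in dimension $4V$, provided that $\gamma'=\frac15\sqrt{\lfloor D/(4V)\rfloor/V}\ge1$.*

*Both reductions are classical if $\mathcal G$ is an explicit product of groups $\mathbb Z_R$.*

**Remark.** In (a), the dimension is $O(V\log H)$ and $\gamma=\Omega(H/(V^{3/2}\sqrt{\log H}))$. A suitable $H$ therefore gives $\gamma=\min(P,\sqrt D)/\mathrm{poly}(V)$.

Long model vectors need not make $V$ large. Suppose that uploads consist of components of at most $U_0$ bits, added componentwise, and that each output coordinate is decoded from $K$ and one component. Keep $L+3$ coordinates, set the other inputs to zero, and discard the unused components. Correctness and hiding are preserved, and now $V\le(L+3)(U_0+\lceil\log P\rceil)$.

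### C. The Equivalence

**Proposition 1** (after [7]–[9]). *Assume polynomial LWE. For all polynomially bounded $n,m,P$, there is an additive scheme that tolerates $n-1$ dropouts, is secure against quantum adversaries, and has $L=O(\lambda\log\lambda)$ and $\Delta=O(\sqrt n\log\lambda)$.*

**Theorem 4** (Main theorem). *Against quantum adversaries, the following are equivalent.*

1. *The polynomial LWE assumption holds.*
2. *For all polynomially bounded $n,m,P$, there is a secure additive scheme that tolerates $n-1$ dropouts with $L\le\lambda^2$.*
3. *There is a constant $b$ such that, for every constant $c$, some hiding additive scheme has $L\le\min(D-2,\lambda^b)$, $m\ge\lambda L$ and $P\ge\lambda^c$.*
4. *(Scalable group aggregation.) There is a constant $b$ such that, for every constant $c$, some hiding group aggregation scheme has $m\ge L+3$, $V\le\lambda^b$ and $D,P\ge\lambda^c$.*

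**Remark.** Statement 4 mentions no lattice, noise distribution or homomorphism of keys. It also does not ask that uploads look random.

## VI. Discussion

### A. Independently Chosen Keys

Suppose that each client samples its key from $pp$, efficiently and independently. Suppose also that (2) is guaranteed only for $S=[n]$. Then Theorems 1–3 still apply, with $D=n-1$.

To see this, append to $pp$ one dummy upload $y_u^0$ per client, which encodes zero under a fresh key. Let client $u$ upload $y_u-y_u^0$, and let the decoder first add $\sum_{u\le n}y_u^0$. For any $S$, it obtains

$$\sum_{u\in S}y_u+\sum_{u\notin S}y_u^0.$$

This is distributed as a full aggregate in which the absent clients have input zero. The transformation preserves hiding, additivity and all parameters. For independent keys, the results thus need neither dropouts nor any restriction on what the decoder knows about $S$.

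### B. Other Homomorphic Primitives

**Corollary 1.** *Let $\mathcal K$ be a group of order at most $2^L$, where $L\ge\lambda$. Let $G_{pp}:\mathcal K\to\mathbb Z_R^m$, with $m\ge\lambda L$, be pseudorandom against quantum adversaries who know $pp$. Suppose that*

$$\|G_{pp}(ss')-G_{pp}(s)-G_{pp}(s')\|_\infty\le\eta\quad\text{for all }s,s'\in\mathcal K,$$

*where $\eta\ge1$ and $\eta/R$ is negligible. Then polynomial LWE holds.*

An almost key-homomorphic PRF or weak PRF, evaluated at $m$ public points, is such a generator. Corollary 1 is thus a converse to the constructions in [11], [12], up to the strength of the LWE parameters. Its proof is in Appendix A.

**Corollary 2.** *Consider a family of secret-key or public-key encryption schemes over $\mathbb Z_P$ that are IND-CPA secure against quantum adversaries. Suppose that ciphertexts lie in a group as in Definition 1, and that the sum of up to $n$ fresh ciphertexts decrypts deterministically to the sum of the plaintexts, except with negligible probability. Suppose that, for some $b$ and every $c$, the family has a member with $n,P\ge\lambda^c$ whose secret keys, plaintexts and ciphertexts have at most $\lambda^b$ bits. Then polynomial LWE holds.*

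*Proof.* Give every client the secret key and fresh coins, and let $K$ be the secret key. Encrypt $m=L+3$ coordinates separately. Hiding does not involve $K$, so it follows from IND-CPA security. This gives statement 4 of Theorem 4. □

### C. Limits of the Results

For a small plaintext modulus, such as $P=2$, we obtain hardness of GapCVP but not of LWE. The theorems do not cover servers that combine uploads by an arbitrary algorithm. With correlated keys, they also do not cover decoders that receive $S$ free of charge.

## VII. Evaluation

We compare the bounds with two constructions.

*Cancelling masks.* Let $\mathbf M_u=\mathrm{PRG}(s_u)-\mathrm{PRG}(s_{u+1})$, with independent $\lambda$-bit seeds and indices modulo $n$. Any $n-1$ masks are jointly pseudorandom, so the scheme is hiding. All masks sum to zero, so the $2D$ seeds of the dropped clients form an unmasking key. Here $\Delta=1$ and $L=2D\lambda$. Extending Theorem 2 to this key length would derive lattice hardness from one-way functions.

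*Lattice masks.* Proposition 1 has $D=n-1$ and $\Delta^2L=O(D\lambda\log^3\lambda)$. Theorem 1(b) is therefore tight up to a factor $\tilde O(\lambda)$, both for exact masks and for short keys. In particular, the requirement $\Delta>n$ in [1] can be relaxed to $\tilde O(\sqrt n)$, and the exponent $1/2$ is optimal for keys of fixed polynomial length.

These comparisons are asymptotic. They give no attack on the concrete parameters of [1], whose clusters are far smaller than its keys.

## VIII. Conclusion

For aggregation by an abelian group operation, scalability with post-quantum security is equivalent to polynomial LWE. For additive masks on long integer vectors, short keys also force an error that grows as the square root of the number of dropouts. It remains open whether scalable post-quantum aggregation modulo 2 implies LWE.

## References

[1] Y. Zhao, Z. Wan, Z. Guan, G. Li, and M. Guo, "ClusterGuard: Secure clustered aggregation for federated learning with robustness," Cryptology ePrint Archive, Paper 2024/2082.

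[2] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *ACM CCS*, 2017.

[3] J. H. Bell *et al.*, "Secure single-server aggregation with (poly)logarithmic overhead," in *ACM CCS*, 2020.

[4] Z. Liu, J. Guo, K.-Y. Lam *et al.*, "Efficient dropout-resilient aggregation for privacy-preserving machine learning," *IEEE Trans. Inf. Forensics Security*, vol. 18, pp. 1839–1854, 2022.

[5] Z. Liu, S. Chen, J. Ye *et al.*, "SASH: Efficient secure aggregation based on SHPRG for federated learning," in *UAI*, 2022.

[6] H. Li, H. Lin, A. Polychroniadou, and S. Tessaro, "LERNA: Secure single-server aggregation via key-homomorphic masking," in *ASIACRYPT*, 2023.

[7] T. Stevens *et al.*, "Efficient differentially private secure aggregation for federated learning via hardness of learning with errors," in *USENIX Security*, 2022.

[8] J. Bell *et al.*, "ACORN: Input validation for secure aggregation," in *USENIX Security*, 2023.

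[9] J. Bell-Clark, A. Gascón, B. Li, M. Raykova, and P. Schoppmann, "Willow: Secure aggregation with one-shot clients," Cryptology ePrint Archive, Paper 2024/936.

[10] S. Bitzer, M. Egger, M. Liu, and A. Wachter-Zeh, "Post-quantum secure aggregation via code-based homomorphic encryption," arXiv:2601.13031, 2026.

[11] D. Boneh, K. Lewi, H. Montgomery, and A. Raghunathan, "Key homomorphic PRFs and their applications," in *CRYPTO*, 2013.

[12] A. Banerjee and C. Peikert, "New and improved key-homomorphic pseudorandom functions," in *CRYPTO*, 2014.

[13] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, vol. 56, no. 6, 2009.

[14] C. Peikert, O. Regev, and N. Stephens-Davidowitz, "Pseudorandomness of Ring-LWE for any ring and modulus," in *STOC*, 2017.

[15] K. K. H. Cheung and M. Mosca, "Decomposing finite abelian groups," *Quantum Inf. Comput.*, vol. 1, no. 3, 2001.

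[16] R. Kannan and A. Bachem, "Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix," *SIAM J. Comput.*, vol. 8, no. 4, 1979.

[17] N. Alamati, H. Montgomery, and S. Patranakis, "Symmetric primitives with structured secrets," in *CRYPTO*, 2019.

[18] F. Armknecht, T. Gagliardoni, S. Katzenbeisser, and A. Peter, "General impossibility of group homomorphic encryption in the quantum world," in *PKC*, 2014.

[19] E. Agathocleous *et al.*, "On homomorphic encryption using abelian groups: Classical security analysis," arXiv:2302.12867, 2023.

[20] Y. Ishai, E. Kushilevitz, and R. Ostrovsky, "Sufficient conditions for collision-resistant hashing," in *TCC*, 2005.

[21] R. Rothblum, "Homomorphic encryption: From private-key to public-key," in *TCC*, 2011.

[22] A. Bogdanov and C. H. Lee, "Limits of provable security for homomorphic encryption," in *CRYPTO*, 2013.

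[23] N. Gama, M. Izabachène, P. Q. Nguyen, and X. Xie, "Structural lattice reduction: Generalized worst-case to average-case reductions and homomorphic cryptosystems," in *EUROCRYPT*, 2016.

[24] R. Kannan, "Minkowski's convex body theorem and integer programming," *Math. Oper. Res.*, vol. 12, no. 3, 1987.

[25] S. Khot, "Hardness of approximating the shortest vector problem in lattices," *J. ACM*, vol. 52, no. 5, 2005.

[26] D. Dadush and G. Kun, "Lattice sparsification and the approximate closest vector problem," in *SODA*, 2013.

[27] N. Stephens-Davidowitz, "Discrete Gaussian sampling reduces to CVP and SVP," in *SODA*, 2016.

[28] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

## Appendix A: Proofs

### A. Common Tools

An open half-circle contains at most $\lceil t/2\rceil$ of $t$ equally spaced points. Hence, if $\theta$ is uniform on a coset of a nontrivial finite subgroup of $\mathbb T$,

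$$\Pr[\|\theta\|<1/4]\le2/3<2^{-1/2}. \tag{7}$$

Since $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, a uniform $\boldsymbol\epsilon\in\{0,1\}^D$ satisfies

$$\Big|\mathbb E\,\mathsf e\Big(\sum_u\epsilon_u\theta_u\Big)\Big|=\prod_u|\cos\pi\theta_u|\le\exp\Big(-\frac{\pi^2}2\sum_u\|\theta_u\|^2\Big). \tag{8}$$

For $d\le D$, a *pattern* $\boldsymbol\epsilon\in\{0,1\}^d$ stands for the surviving set $\{u\le d:\epsilon_u=1\}\cup\{d+1,\dots,n\}$.

**Lemma 1.** *Fix the inputs and $d\le D$. With probability at least $4/5$ over the setup, one key decodes at least a $2^{-L-1}$ fraction of the patterns correctly. In an additive scheme, any two patterns decoded by the same key satisfy*

$$\Big\|\sum_{u\le d}(\epsilon_u-\epsilon'_u)\mathbf M_u\Big\|_\infty\le\Delta-1. \tag{9}$$

*Proof.* The expected fraction of patterns that no key decodes is at most $1/10$. By Markov's inequality, it exceeds $1/2$ with probability at most $1/5$. Otherwise take the best of the $2^L$ keys. For (9), subtract the two integer error vectors, whose entries lie in $[-\Delta/2,\Delta/2)$. □

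**Lemma 2.** *Let $2\le H\le P$. Suppose that the $kN$ entries of $\mathbf t_1,\dots,\mathbf t_k$ are independent and each is uniform on a coset of $\mathbb T_P$. Except with probability $|\mathcal C|H^k2^{-N/2}$, every vector of $\Lambda_H(\mathcal C;\mathbf t)$ shorter than $1/4$ has $\mathbf z=\mathbf 0$.*

*Proof.* Such a vector has $\|\mathbf z\|_\infty<H/4$, which leaves at most $H^k$ choices of $\mathbf z$. Each nonzero choice is nonzero modulo $P$. The coordinates of $\sum_iz_i\mathbf t_i$ are then independent and uniform on cosets of a nontrivial subgroup. For each $\mathbf c\in\mathcal C$, (7) shows that all coordinates of $\mathbf c+\sum_iz_i\mathbf t_i$ have norm below $1/4$ with probability at most $2^{-N/2}$. Take a union bound. □

### B. Proof for Theorem 1

Call $Y\in\mathbb Z_R^{2N\times N}$ *degenerate* if $Y\mathbf z\equiv\mathbf 0\pmod R$ for some integer vector $\mathbf z\not\equiv\mathbf 0\pmod P$. By Fact 2, this is decidable in classical polynomial time.

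**Lemma 3.** *Let $N\ge2$. For fixed $M\in\mathbb Z_R^{2N\times N}$ and uniform $X\in\mathbb Z_P^{2N\times N}$, the matrix $M+\Delta X$ is degenerate with probability at most $2^{2-N}$.*

*Proof.* Lift $M$ to the integers, and let

$$\mathcal H=\{(\mathbf z,M\mathbf z/\Delta)\bmod P:\ \mathbf z\in\mathbb Z^N,\ M\mathbf z\equiv\mathbf 0\bmod\Delta\}.$$

This group is the image of a lattice of rank $N$. So it has at most $p^N$ elements of any prime order $p$.

If $M+\Delta X$ is degenerate, the subgroup $\{(\mathbf a,\mathbf b)\in\mathcal H:X\mathbf a+\mathbf b=\mathbf 0\}$ is nontrivial. It therefore contains an element of some prime order $p$, and that element has $\mathbf a\ne\mathbf 0$. For a fixed element of order $p$ with $\mathbf a\ne\mathbf 0$, the vector $X\mathbf a$ is uniform on $p^{2N}$ values. The probability is thus at most $\sum_pp^{-N}\le2^{2-N}$. □

In both parts of the theorem, we distinguish all-zero inputs from uniform inputs.

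**Part (a).** Suppose that $N:=L+2\le D$. Form a matrix from the first $2N$ coordinates of the first $N$ uploads. For zero inputs, Lemma 1 with $d=N$ gives two distinct patterns with a common key, with probability at least $4/5$. By (9), their difference makes the matrix degenerate. For uniform inputs, Lemma 3 makes this event negligible. This contradicts hiding.

**Part (b).** Suppose that $D\ge2\cdot10^{10}\Delta^2L$. Put

$$N=100L,\qquad T=4000\Delta,\qquad B=\lfloor D/N\rfloor\ge8(T+1)^2.$$

Let $W$ be the largest multiple of $T$ that is at most $P/20$. Since $P\ge D\ge20T$, we have $W\ge P/40$ and hence $TW\ge100R$.

Keep the first $2N$ coordinates of each upload, and form $B$ disjoint blocks of $N$ clients in $[D]$. The adversary accepts if the matrix of some block is degenerate. For uniform inputs this has probability at most $B2^{2-N}$. It remains to show that, for zero inputs, it accepts whenever the event of Lemma 1 holds with $d=D$.

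Fix such masks, and let $M$ be the matrix with columns $\mathbf M_1,\dots,\mathbf M_D$. For $\boldsymbol\xi\in\mathbb Z^{2N}$, define

$$\theta_u(\boldsymbol\xi)=\frac{\langle\boldsymbol\xi,\mathbf M_u\rangle}R\in\mathbb T,\qquad \Phi(\boldsymbol\xi)=\Big(\sum_{u\le D}\|\theta_u(\boldsymbol\xi)\|^2\Big)^{1/2}.$$

The function $\Phi$ is subadditive and depends only on $\boldsymbol\xi\bmod R$.

*Step 1: Many small $\boldsymbol\xi$ have small $\Phi$.* Draw the coordinates of $\boldsymbol\xi$ independently as $a-a'$, where $a,a'$ are independent and uniform on $\{0,\dots,W-1\}$. The function $\varphi(v)=\mathbb E\,\mathsf e((a-a')v/R)$ is a squared modulus, so it is nonnegative. Since $\mathbb E(a-a')^2\le W^2/6$, for $|v|\le\Delta$ we have

$$\varphi(v)\ge1-\frac{\pi^2W^2}{3P^2}\ge1-\frac{\pi^2}{1200}.$$

For independent uniform patterns $\boldsymbol\epsilon,\boldsymbol\epsilon'$, consider $\mathbb E\,\mathsf e(\langle\boldsymbol\xi,M(\boldsymbol\epsilon-\boldsymbol\epsilon')\rangle/R)$. Averaging first over the patterns and using (8) bounds it from above. Averaging first over $\boldsymbol\xi$ and using (9) bounds it from below. Together,

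$$\mathbb E\,e^{-\pi^2\Phi(\boldsymbol\xi)^2}\ge2^{-2L-2}\Big(1-\frac{\pi^2}{1200}\Big)^{2N}\ge2e^{-N/30}.$$

Hence $\Phi(\boldsymbol\xi)^2\le N/(30\pi^2)\le N/250$ with probability at least $e^{-N/30}$.

*Step 2: Pass to uniform $\boldsymbol\xi$.* Let $\boldsymbol\xi=\boldsymbol\xi'+T\boldsymbol\xi''$ for two independent samples from Step 1. With probability at least $e^{-N/15}$,

$$\Phi(\boldsymbol\xi)^2\le(T+1)^2N/250. \tag{10}$$

A coordinate of $\boldsymbol\xi$ has the form $a_1-a_2+T(a_3-a_4)$. Because $T$ divides $W$, the part $(a_1\bmod T)+Ta_3$ is uniform on $\{0,\dots,TW-1\}$ and independent of the rest. So the coordinate takes each residue modulo $R$ with probability at most $1/R+1/(TW)\le1.01/R$.

It follows that (10) holds for at least an $e^{-N/15}\,1.01^{-2N}\ge e^{-N/10}$ fraction of $\mathbb Z_R^{2N}$. For each such $\boldsymbol\xi$, at least half of the blocks $I$ satisfy

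$$\sum_{u\in I}\|\theta_u(\boldsymbol\xi)\|^2\le\frac{2\Phi(\boldsymbol\xi)^2}{B}\le\frac N{1000}. \tag{11}$$

Thus some block $I$ has $\sum_{u\in I}\|\theta_u(\boldsymbol\xi)\|^2\le N/1000$ for at least a $\frac12e^{-N/10}$ fraction of $\mathbb Z_R^{2N}$.

*Step 3: This block is degenerate.* For uniform $\boldsymbol\xi$, the vector $(\theta_u(\boldsymbol\xi))_{u\in I}$ is uniform on a finite subgroup of $\mathbb T^N$. Its annihilator is $\{\mathbf z\in\mathbb Z^N:M_I\mathbf z\equiv\mathbf 0\bmod R\}$, where $M_I$ is the matrix of the block.

If $M_I$ is not degenerate, the annihilator lies in $P\mathbb Z^N$, and by duality the subgroup contains $\mathbb T_P^N$. Conditioned on a coset of $\mathbb T_P^N$, the coordinates are independent and satisfy (7). Markov's inequality applied to $\exp(-32\sum_{u\in I}\|\theta_u\|^2)$ then gives

$$\Pr\Big[\sum_{u\in I}\|\theta_u\|^2\le\frac N{1000}\Big]\le e^{0.032N}\Big(\frac23+\frac{e^{-2}}3\Big)^N\le\Big(\frac34\Big)^N<\frac12e^{-N/10}.$$

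This contradicts Step 2. □

### C. Proof for Theorem 2

For $u\le k$, let $\mathbf t_u$ consist of the first $N$ coordinates of $\mathbf y_u/R$. Call the solver on $\Lambda_H(\{\mathbf 0\};\mathbf t)$ with $r=\sqrt{N+k}/H$, so that $\gamma r=1/5$.

For zero inputs, apply Lemma 1 with $d=k=L+2$. With probability at least $4/5$, two distinct patterns share a key. Their difference $\mathbf z\in\{0,\pm1\}^k$ is nonzero. By (9), every coordinate of $\sum_uz_u\mathbf t_u$ has norm at most $1/P\le1/H$. Hence $\lambda_1\le r$, and the solver accepts with probability at least $\frac45\cdot\frac{15}{16}=\frac34$.

For uniform inputs, condition on the masks and apply Lemma 2. Its failure probability is $H^k2^{-N/2}\le H^{-k}$. Nonzero lattice vectors with $\mathbf z=\mathbf 0$ have length at least 1. So $\lambda_1\ge1/4$ outside the failure event, and the solver accepts with probability at most $1/16+H^{-k}$. □

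### D. Proof for Theorem 3

**Lemma 4** (Hidden linear decryption). *Let $m\ge L+3$, and fix the inputs. With probability at least $4/5$ over the setup, there exist $j\in[m]$, $\mathbf w\in\mathbb Z_P^m$ with $w_j=1$, and $\chi\in\operatorname{Hom}(\mathcal G,\mathbb T)$ such that*

$$\sum_{u\le D}\Big\|\frac{\langle\mathbf w,\mathbf x_u\rangle}P+\chi(y_u)\Big\|^2\le V.$$

*Proof.* Take the key $K$ from Lemma 1 with $d=D$, and define

$$g(a)=\mathsf{Dec}\Big(pp,K,a+\sum_{u>D}y_u\Big)-\sum_{u>D}\mathbf x_u.$$

For a uniform pattern, put $Y=\sum_{u\le D}\epsilon_uy_u$ and $\mathbf X=\sum_{u\le D}\epsilon_u\mathbf x_u$. Let

$$\psi(\mathbf w)=\mathbb E_{\boldsymbol\epsilon}\,\mathsf e\big(\langle\mathbf w,\mathbf X-g(Y)\rangle/P\big).$$

The average of $\psi$ over $\mathbb Z_P^m$ equals $\Pr[g(Y)=\mathbf X]\ge2^{-L-1}$, and $|\psi|\le1$. So the set $\mathcal W=\{\mathbf w:|\psi(\mathbf w)|\ge2^{-L-2}\}$ has density at least $2^{-L-2}$.

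Fix $\mathbf w\in\mathcal W$, and expand $a\mapsto\mathsf e(-\langle\mathbf w,g(a)\rangle/P)$ in the characters of $\mathcal G$. By Parseval's identity and Cauchy–Schwarz, the absolute values of the coefficients sum to at most $2^{U/2}$. Hence some $\chi_{\mathbf w}\in\operatorname{Hom}(\mathcal G,\mathbb T)$ satisfies

$$\big|\mathbb E\,\mathsf e\big(\langle\mathbf w,\mathbf X\rangle/P+\chi_{\mathbf w}(Y)\big)\big|\ge2^{-L-2-U/2}\ge2^{-V}.$$

By (8),

$$\sum_{u\le D}\Big\|\frac{\langle\mathbf w,\mathbf x_u\rangle}P+\chi_{\mathbf w}(y_u)\Big\|^2\le\frac{2\ln2}{\pi^2}V\le\frac V4. \tag{12}$$

The density of $\mathcal W$ exceeds $2^{-m}$, so some coordinate $j$ takes more than $P/2$ values on $\mathcal W$. A subset of $\mathbb Z_P$ of that size meets its own shift by 1. Thus there are $\mathbf w',\mathbf w''\in\mathcal W$ with $w'_j-w''_j=1$. Take $\mathbf w=\mathbf w'-\mathbf w''$ and $\chi=\chi_{\mathbf w'}-\chi_{\mathbf w''}$, and apply the triangle inequality to (12). □

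**Lemma 5** (Proximity test for arbitrary codes). *Let $\mathcal C\subset\mathbb T^N$ be any subgroup of order at most $2^V$, and let $F(\boldsymbol\tau)=\Pr[\mathsf{Test}(\mathcal C,\boldsymbol\tau)=1]$. Then:*

*(i) $|F(\boldsymbol\tau)-F(\mathbf 0)|\le H\sqrt N\operatorname{dist}(\boldsymbol\tau,\mathcal C)$ for every $\boldsymbol\tau\in\mathbb T_P^N$.*

*(ii) $F(\mathbf 0)-\mathbb E\,F(\boldsymbol\tau)\ge3/(4k)$ for uniform $\boldsymbol\tau\in\mathbb T_P^N$.*

*Proof.* (i) Write $\boldsymbol\tau=\mathbf c+\boldsymbol\theta\bmod1$, with $\mathbf c\in\mathcal C$, $\boldsymbol\theta\in Q^{-1}\mathbb Z^N$ and $\|\boldsymbol\theta\|_2=\operatorname{dist}(\boldsymbol\tau,\mathcal C)$. Replacing $\boldsymbol\tau$ by $\boldsymbol\theta$ changes neither $\Lambda$ nor its canonical basis. The total variation distance between $\boldsymbol\theta+\boldsymbol\nu_h$ and $\boldsymbol\nu_h$ is at most $H\|\boldsymbol\theta\|_1\le H\sqrt N\|\boldsymbol\theta\|_2$. This proves (i), however the solver behaves outside its promise.

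(ii) Let $a_h$ be the acceptance probability when $\mathbf t_i=\boldsymbol\rho_i+\boldsymbol\nu_i$ for $i\le h$ and $\mathbf t_i=\boldsymbol\nu_i$ for $i>h$. Then

$$F(\mathbf 0)-\mathbb E\,F(\boldsymbol\tau)=\frac1k\sum_{h=1}^k(a_{h-1}-a_h)=\frac{a_0-a_k}k.$$

In the experiment for $a_0$, the lattice contains the $2^k>p$ vectors $(\sum_iz_i\boldsymbol\nu_i,\mathbf z/H)$ with $\mathbf z\in\{0,1\}^k$. Two of them have the same image in $\mathbb Z_p$. Their difference is a nonzero vector of $\Lambda'$ with squared length at most $(Nk^2+k)/H^2\le r^2$. Hence $a_0\ge15/16$.

In the experiment for $a_k$, condition on the noise and apply Lemma 2. By (4), it fails with probability at most $1/16$. Otherwise, every vector of $\Lambda$ shorter than $1/4$ has the form $(\mathbf v,\mathbf 0)$ with $\mathbf v\bmod1\in\mathcal C$. These vectors are distinct modulo 1, so there are at most $2^V$ of them.

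No nonzero one lies in $p\Lambda$. If it equalled $p\mathbf b$ with $\mathbf b\in\Lambda$, then $\mathbf b,2\mathbf b,\dots,p\mathbf b$ would be more than $2^V$ vectors shorter than $1/4$. Each nonzero one therefore lies in $\Lambda'$ with probability exactly $1/p$.

Except with a further probability $2^V/p\le1/16$, we thus have $\lambda_1(\Lambda')\ge1/4>\gamma r$. Adding the solver's error gives $a_k\le3/16$, and so $a_0-a_k\ge3/4$. □

**Part (a).** Consider the adversary of Section IV-E. We ignore the negligible error in Fact 2. The hypothesis gives $B\ge16k^2H^2NV$. By Hoeffding's inequality, an average of $B$ independent variables in $[-1,1]$ deviates from its mean by $1/(4k)$ or more with probability at most

$$2e^{-B/(32k^2)}\le2e^{-V}.$$

In the real experiment, fix the inputs and a setup for which Lemma 4 holds. For the coordinate $j$ that it provides,

$$\sum_I\operatorname{dist}(\boldsymbol\tau_{I,j},\mathcal C_{I,j})^2\le V. \tag{13}$$

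Lemma 5(i) and Cauchy–Schwarz give $\mathbb EZ_j\le H\sqrt{NV/B}\le1/(4k)$. So the adversary answers "real" with probability at least $4/5-2e^{-V}$.

In the ideal experiment, fix $j$ and condition on $pp$, the uploads and all $x_{u,i}$ with $i\ne j$. This fixes the codes $\mathcal C_{I,j}$, while the targets $\boldsymbol\tau_{I,j}$ remain independent and uniform. The terms of (6) are then independent, and each has mean at least $3/(4k)$ by Lemma 5(ii). A union bound over $j$ shows that the adversary answers "real" with probability at most $2me^{-V}$. This is negligible, since $V\ge m\ge\lambda$.

**Part (b).** Use (5) with blocks of $N=4V$ clients, and reduce the solver's error by repetition. Call the solver with radius $\sqrt{V/B}$ on each target $\boldsymbol\tau_{I,j}$ and the preimage of $\mathcal C_{I,j}$ in $\mathbb R^N$. Answer "real" if any call accepts.

In the real experiment, (13) gives an accepting instance with probability at least $4/5$. In the ideal experiment, (7) shows that each distance is at least $1/4>\gamma'\sqrt{V/B}$, except with probability $2^V2^{-N/2}=2^{-V}$. There are only $mB$ calls, so the total error is negligible. □

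### E. Proof for Proposition 1

Put $\Delta=4\lceil\sqrt n\log\lambda\rceil$, $R=\Delta P$ and $q=\lambda R$. Let $pp$ be a uniform matrix $A\in\mathbb Z_q^{m\times\lambda}$. Client $u$ draws a uniform $\mathbf s_u\in\mathbb Z_q^\lambda$, a centered Gaussian $\boldsymbol\nu_u$ with covariance $R^{-2}I_m$, and a uniform $\boldsymbol\omega_u\in[0,1)^m$. Set

$$\mathbf M_u=\lfloor R(A\mathbf s_u/q+\boldsymbol\nu_u)+\boldsymbol\omega_u\rfloor\bmod R,\qquad K=\sum_{u\in S}\mathbf s_u,\qquad\mathsf{Expand}(pp,K)=\lfloor RAK/q\rfloor\bmod R.$$

Then $L=\lambda\lceil\log q\rceil=O(\lambda\log\lambda)$.

*Correctness.* In each coordinate, a surviving client contributes a standard Gaussian and a rounding error. Conditioned on $A$, the secrets and the Gaussians, the rounding errors are independent, centered and confined to intervals of length 1. The total is therefore sub-Gaussian with variance proxy $5n/4$. The rounding in $\mathsf{Expand}$ adds less than 1. Decoding fails with probability at most $2m\exp(-\frac25\log^2\lambda)$, which is negligible.

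*Security.* We use $\mathrm{LWE}_{\lambda,q,\alpha}$ with $\alpha=\sqrt\pi/R$. Its noise has variance $1/(2R^2)$, and $\alpha q>2\sqrt\lambda$. An honest upload is a randomized rounding of

$$\mathbf v_u=\mathbf x_u/P+A\mathbf s_u/q+\boldsymbol\nu_u\in\mathbb T^m,$$

so we may give the adversary $\mathbf v_u$ instead. For an honest $u\notin S$, the secret $\mathbf s_u$ appears nowhere else in the view, and $\mathbf v_u$ is pseudorandom.

Two input tuples of the honest survivors with equal sums are connected by fewer than $n$ moves, each changing two inputs and preserving their sum. Consider a move on clients $u,u'$. Reveal all other clients' secrets, together with $\mathbf s=\mathbf s_u+\mathbf s_{u'}$ and $\boldsymbol\nu=\boldsymbol\nu_u+\boldsymbol\nu_{u'}$.

Given these values, $\mathbf s_u$ is uniform and $\boldsymbol\nu_u-\boldsymbol\nu/2$ is an independent centered Gaussian with covariance $I_m/(2R^2)$. By LWE, we may replace $\mathbf v_u$ with a uniform vector. The rest of the view can be computed from the revealed values and

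$$\mathbf v_{u'}=(\mathbf x_u+\mathbf x_{u'})/P+A\mathbf s/q+\boldsymbol\nu-\mathbf v_u.$$

The view now depends on the two inputs only through their sum. A hybrid argument over the moves finishes the proof. □

### F. Proof for Theorem 4

Proposition 1 shows that statement 1 implies statement 2. Statement 2 implies statements 3 and 4 with $b=4$: for an integer $c\ge3$, take $m=\lambda^3$, $P=\lambda^c$ and $n=\lambda^c+1$.

Now suppose that statement 3 or 4 holds with an integer $b\ge1$, and that statement 1 fails. By Fact 1, there is an integer $a$ such that polynomial-size quantum circuits solve $\mathrm{GapSVP}_{\ell^a}$ in infinitely many dimensions $\ell$.

For each such $\ell$, put $\lambda=\lfloor\ell^{1/(b+1)}\rfloor$. An instance of lower dimension can be padded with long orthogonal basis vectors. So, for infinitely many $\lambda$, circuits of size $\mathrm{poly}(\lambda)$ solve GapSVP

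$$\text{with factor }(2\lambda)^{a(b+1)}\text{ in all dimensions up to }\lambda^{b+1}. \tag{14}$$

Set $h=a(b+1)+2b+1$, $H=\lambda^h$ and $c=2h+5b+1$, and take the scheme promised for this $c$. Then $H\le P$.

Under statement 3, Theorem 2 has $N=O(L\log\lambda)\le m$. Its dimension is $O(\lambda^b\log\lambda)$, and its factor is $\Omega(\lambda^{h-b/2}/\sqrt{\log\lambda})$.

Under statement 4, Theorem 3(a) applies, because

$$16k^2H^2N^2V=O(\lambda^{2h+5b}\log^2\lambda)\le D.$$

Its dimension is $O(\lambda^b\log\lambda)$, and its factor is $\Omega(\lambda^{h-3b/2}/\sqrt{\log\lambda})$.

In both cases (14) supplies the required solver. The scheme is broken for infinitely many $\lambda$, which contradicts hiding. □

### G. Proof for Corollary 1

Choose an integer $b\ge1$ with $L\le\lambda^b$. If polynomial LWE fails, take the solver (14) and the same $H$. Put $k=L+1$ and $N=4k\lceil\log H\rceil\le m$. Since $\eta/R$ is negligible, $2k\eta/R\le1/H$.

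Given $k$ challenge vectors in $\mathbb Z_R^m$, let $\mathbf t_1,\dots,\mathbf t_k$ be their first $N$ coordinates divided by $R$. Call the solver on $\Lambda_H(\{\mathbf 0\};\mathbf t)$ with $r=\sqrt{N+k}/H$.

Suppose first that the challenges are outputs of $G_{pp}$ on independent seeds. There are $2^k-1>|\mathcal K|$ nonempty subsets of $[k]$, so two of them have the same ordered product of seeds. Let $\mathbf z\ne\mathbf 0$ be the difference of their indicator vectors. Repeated use of the approximate homomorphism shows that every coordinate of $\sum_iz_i\mathbf t_i$ has norm at most $2k\eta/R\le1/H$. Hence $\lambda_1\le r$.

If the challenges are uniform, Lemma 2 with $R$ in place of $P$ gives $\lambda_1\ge1/4$, except with probability $H^{-k}$. As under statement 3 above, the solver separates the two cases. A hybrid argument over the $k$ challenges contradicts the pseudorandomness of $G_{pp}$. □
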